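# Thompson Sampling for Sparse Bandits with a Shared Context: Complexity Priors Fail and Oversized Priors Are Minimax Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the high-dimensional linear bandit in which $K$ arms share one context and each arm has its own $s$-sparse parameter. Chakraborty, Roy and Tewari analyzed sparse Thompson sampling with arm-specific contexts and noted that their proof does not reach this model. We show that their guarantee fails here. With three 1-sparse arms and standard Gaussian contexts, every prior in their class has linear regret up to a horizon polynomial in the dimension $d$. We then construct a prior under which Thompson sampling attains the minimax regret $O(\sqrt{sT\log d})$, for every fixed $K$ and every well-conditioned centered Gaussian context distribution. It needs no forced sampling, optimism term or margin condition. The prior makes order $s\log d$ coefficients nonzero, and the spurious ones supply the exploration. Finally, we show that no prior on sparse vectors is rate-optimal at all sparsity levels at once.

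## 1 Introduction

Sparse linear contextual bandits have two standard formulations. In one, each arm has its own context and the arms share a parameter. In the other, the arms share a context and each has its own parameter. The second is the usual model for treatment assignment, where the context describes a patient. Bastani and Bayati (2020) and Wang et al. (2018) obtained regret polylogarithmic in $d$ for it by forced sampling.

For the first formulation, Chakraborty et al. (2023) analyzed Thompson sampling (TS) with the complexity priors of Castillo et al. (2015). Their algorithm uses neither forced sampling nor the sparsity level. Their Remark 1 embeds the shared-context model into their own and observes that the embedded contexts violate their anti-concentration assumption. Their conclusion asks for an analysis that tolerates degenerate contexts.

We determine how much of their result extends to the shared-context model with Gaussian contexts. Our contributions are as follows.

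1. We give a three-armed instance on which their algorithm has linear regret, although the arms are well separated and each is optimal with constant probability.
2. We construct a fixed prior for which TS is minimax optimal up to a constant. On instances like our counterexample its regret is $O(s\log d\log T)$. To our knowledge, these are the first frequentist bounds polylogarithmic in $d$ for TS without an optimism term in this model with $K\ge3$.
3. We prove a trade-off between the regrets at different sparsity levels. It explains the size of our prior and shows that an optimal sparse prior must depend on $s$.

Section 2 defines the model and the priors. Section 3 states the results and compares them with earlier work. All proofs of the theorems are in the appendices.

**Notation:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\|v\|_A^2=v^\top Av$. The identity matrix is $\mathbb I$ and the coordinate vectors are $e_j$. For $S\subseteq[d]$, $A_S$ is the principal submatrix of $A$, and $\mathbb R^S$ is the space of vectors supported on $S$. Constants $c,C>0$ may change from line to line. Throughout, $d,T,K\ge2$.

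## 2 Problem Formulation

In round $t$ the learner sees $x(t)\in\mathbb R^d$, chooses $a_t\in[K]$, and observes
$$r(t)=x(t)^\top\beta^*_{a_t}+\epsilon(t).$$
The gap of arm $k$ at a point $y$, and the regret, are
$$\Delta_k(y)=\max_j y^\top\beta_j^*-y^\top\beta_k^*,\qquad R(T)=\sum_{t\le T}\Delta_{a_t}(x(t)).$$

### 2.1 Assumptions

**Assumption 1.**

(a) The contexts are i.i.d. $N(0,\Sigma)$, where $\Sigma$ is unknown and $\kappa^{-1}\mathbb I\preceq\Sigma\preceq\kappa\mathbb I$.

(b) For every $k$, $\|\beta_k^*\|_0\le s$ and $\|\beta_k^*\|\le1$.

(c) The noise $\epsilon(t)$ is 1-sub-Gaussian conditionally on everything generated before it, including $x(t)$ and $a_t$.

The parameters may be arbitrarily close to each other, and some arms may never be optimal.

### 2.2 Thompson Sampling and Priors

TS multiplies a prior on $\beta=(\beta_1,\dots,\beta_K)\in\mathbb R^{Kd}$ by the working likelihood
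$$\mathcal L(\beta)=\exp\Big\{-\frac1{2\sigma^2}\sum_{u<t}\big(r(u)-x(u)^\top\beta_{a_u}\big)^2\Big\}.$$
It draws $\tilde\beta$ from the resulting posterior and plays $\arg\max_k x(t)^\top\tilde\beta_k$. Ties are broken uniformly.

**Complexity priors.** Put $D=Kd$. Draw a size from a distribution $\pi$ on $\{0,\dots,D\}$ satisfying
$$A_1D^{-A_3}\le\pi(j)/\pi(j-1)\le A_2D^{-A_4}\qquad(j\ge1),$$
with constants $A_i>0$. Draw a uniform support of that size, and fill it with independent Laplace coefficients of rate $\mu_t$. We allow any deterministic schedule with
$$A_5^{-1}\le\mu_t\le A_5\sqrt{t\log d}.$$
The first action is uniform. This is Algorithm 1 of Chakraborty et al. applied to the embedding in their Remark 1. The range of $\mu_t$ includes the order prescribed by their theorem and the schedules in their experiments.

**Fixed-size priors.** Independently for each arm, draw a uniform support $S\subseteq[d]$ of size exactly $m$. Then draw its coefficients from $N(0,\sigma^2\rho^{-1}\mathbb I)$. This prior has parameters $(m,\rho,\sigma)$ and does not change with time.

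## 3 Main Results

### 3.1 Failure of complexity priors

**Theorem 1.** *Fix $A_1,\dots,A_5$ and $\sigma\ge1$. There are constants $\tau,\gamma\in(0,1)$ and $c,C>0$ with the following property. Let $K=3$ and $\Sigma=\mathbb I$, let the noise be i.i.d. $N(0,1)$, and let*
$$\beta_1^*=\tau e_1,\qquad\beta_2^*=-\tau e_1,\qquad\beta_3^*=\gamma e_2.$$
*Then TS with any complexity prior satisfies*
$$\mathbb E R(T)\ge cT\qquad\text{whenever } C\log d\le T\le d^{\,c}.$$

Hence no bound of the form $\operatorname{poly}(s,\log d)\,T^{1-\varepsilon}$ holds throughout the regime $d\ge T$. This is so for the correct likelihood, $\sigma=1$, and for every constant inflation of it.

The first two arms are learned after $O(\log d)$ rounds. At that time the posterior still sets the third parameter exactly to zero. One of the first two arms then has a positive sampled reward at almost every context, so the third is never tried again.

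### 3.2 Algorithm and regret bound

**Theorem 2.** *There are constants $\alpha,\sigma_0,C_0,C$, depending only on $K$ and $\kappa$, such that the following holds under Assumption 1. Run TS with the fixed-size prior, where*
$$C_0(s\log d+\log T)\le m\le d,\qquad\rho=\alpha m,\qquad\sigma\ge\sigma_0.$$

*(a) We have $\mathbb E R(T)\le C\sigma\sqrt{mT}$.*

*(b) Suppose also that each arm is optimal with probability at least $p_*>0$, and that $\|\beta_j^*-\beta_k^*\|\ge\Delta_*>0$ for $j\ne k$. Then*
$$\mathbb E R(T)\le\frac{C\sigma^2m\log T}{p_*\Delta_*}.$$

**Discussion of the result.** Let $T\le d$, $\sigma=\sigma_0$ and $m\asymp s\log d$. The two bounds become
$$O\big(\sqrt{sT\log d}\big)\qquad\text{and}\qquad O(s\log d\log T).$$
On the instance of Theorem 1, the regret is $O(\log d\log T)$.

The first rate is minimax optimal when $s\le\sqrt d$, $T\ge s\log d$ and $d$ is large, by a standard argument. Let $\beta_1^*$ range over $e^{cs\log d}$ sparse vectors of norm $\tau$ with pairwise angles at least $c$ (Raskutti et al., 2011), and set the other parameters to zero. A decision rule has one-round regret below $c\tau$ for at most one of these vectors. With standard Gaussian contexts and noise, the pairwise Kullback–Leibler divergences are at most $2T\tau^2$. Fano's inequality with $\tau^2=cs\log d/T$ gives regret $c\sqrt{sT\log d}$.

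If $m=d$, the proof uses no sparsity and needs only $d\ge C_0\log T$. Thus ordinary Gaussian TS with constant variance inflation has regret $O(\sqrt{dT})$ in this model. The general bound of Agrawal and Goyal (2013) for fixed $K$ is $\tilde O(d\sqrt T)$.

**Sketch of the proof of Theorem 2.** An arm that is rarely played is played on a thin cone, so its design matrix can be badly conditioned. We therefore control its error relative to its gap. After $n$ pulls, the relevant scale is $\delta=\sigma\sqrt{m/(\rho+n)}$. The proof is an induction in three parts.

(i) Suppose that each sample has error at most half its gap plus $O(\delta)$, and lies at distance $\Omega(\delta)$ from the span of the other samples. Then the cone on which an arm is played contains a bounded translate of the set on which it is $\delta$-optimal (Section B.1).

(ii) The design of that arm therefore controls prediction errors on this set (Section B.2).

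(iii) When $m$ is a large multiple of $s\log d$, the next sample is dominated by a nearly isotropic fluctuation of size $\delta$. This restores the hypothesis of (i) (Section B.3).

### 3.3 The prior must depend on the sparsity

Call a policy *$M$-sparse* if, before seeing $x(t)$, it selects at most $M$ coordinates, and its action depends on $x(t)$ only through them. It sees the whole context afterwards. TS is $M$-sparse whenever its priors are supported on vectors with at most $M$ nonzero entries, whatever the likelihood.

Let $\mathcal R_s$ be the worst expected regret of a policy under Assumption 1 with $K=3$ and $\Sigma=\mathbb I$.

**Theorem 3.** *There are universal constants $c,C>0$ such that, if $Cs\log d\le T\le d^{1/20}$ and $M\le d^{1/20}$, every $M$-sparse policy satisfies*
$$\mathcal R_s\ge c\min\Big\{T,\ \frac{(sT\log d)^{2/3}}{\mathcal R_1^{1/3}}\Big\}.$$

A sparse prior that is optimal at sparsity one therefore loses a factor $s^{1/6}$ at sparsity $s$, or has linear regret. For our prior with $\sigma=\sigma_0$ and $2C_0\log d\le m\le s\log d$, Theorems 2 and 3 give
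$$\mathcal R_s\ge c\min\Big\{T,\ \Big(\frac{s\log d}{m}\Big)^{1/6}\sqrt{sT\log d}\Big\}.$$
In this range, the size $m\asymp s\log d$ is necessary for the optimal rate. In particular, when $s\ge2C_0\log d$, the true size $m=s$ is too small.

### 3.4 Comparison with existing literature

Bastani et al. (2021) proved that a greedy policy succeeds with two arms and diverse shared contexts, and observed that it can fail with more arms. Zhang (2022) gave a finite model class in which TS is trapped by an uninformative arm. Slivkins et al. (2025) characterized such traps for greedy policies. Hamidi and Bayati (2020) made Gaussian TS fail with specially designed action sets. Theorem 1 uses the familiar idea of a trap, but shows that the sparse posterior falls into one with constant probability under isotropic Gaussian contexts.

Up to logarithms, the rate in Theorem 2(a) is attainable by inverse-gap weighting (Foster and Rakhlin, 2020) or by adding an optimism term to the likelihood (Zhang, 2022). Those methods need no distributional assumption. Our contribution is that posterior sampling attains the rate without either device. Under separation conditions, Liu and Song (2025) obtain a sharper logarithmic rate than Theorem 2(b) with an explicit exploration stage.

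General analyses of TS use variance inflation or tempering that grows with the dimension (Agrawal and Goyal, 2013; Jaiswal et al., 2026). Abeille et al. (2025) avoid this for smooth, strongly convex action sets, which excludes finitely many arms.

Inductions linking good decisions to good designs appear in Simchi-Levi and Xu (2022) and Lee et al. (2025). Our translation argument removes the need for a lower bound on the optimal arm's design. Theorem 3 combines the second-moment method for sparse detection (Ingster et al., 2010) with the kind of trade-off studied in bandit model selection (Marinov and Zimmert, 2021).

## 4 Conclusion

With a shared context and three arms, a prior that removes irrelevant coordinates can also remove the exploration that TS needs. Keeping order $s\log d$ coordinates restores the minimax rate.

Our upper bound has limitations. It uses centered Gaussian contexts without an intercept. It overstates the noise level by a constant factor, and we have not optimized its dependence on $K$ and $\kappa$. It also concerns exact posterior samples. Whether a variational approximation retains the guarantee is open.

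## Appendices

We use the following mixture inequality (Abbasi-Yadkori et al., 2011, proof of Theorem 1). Let each vector $z_u$ be determined before the conditionally 1-sub-Gaussian noise $\epsilon(u)$, and let $B\succ0$ be deterministic. Put $B_t=B+\sum_{u\le t}z_uz_u^\top$ and $\xi=\sum_{u\le t}\epsilon(u)z_u$. Then
$$\mathbb E\Big[(\det B/\det B_t)^{1/2}\exp\big(\tfrac12\xi^\top B_t^{-1}\xi\big)\Big]\le1.\tag{1}$$

## A Proof of Theorem 1

Write $\Lambda=\log d$. We will choose a large constant $H$ and then small constants $\tau,\eta\in(0,1)$. Until the last step, $c$ and $C$ depend only on $A_1,\dots,A_5$ and $\sigma$. Assume that $T\le d^{\eta/2}$ and that $d$ is large.

We first study the *null instance*, in which $\beta_3^*=0$.

### A.1 An auxiliary process

Write $\beta=(b,w)$, where $b\in\mathbb R^3$ lists the first coordinates of the three arms and $w$ lists all other coordinates. The null parameter is $(b^\circ,0)$ with $b^\circ=(\tau,-\tau,0)$.

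Let $\bar b_k$ be the point nearest to $b_k$ on the segment from $0$ to $b_k^\circ$. In particular $\bar b_3=0$. Put $h=\max_k|\bar b_k-b_k^\circ|\le\tau$, and define
$$G=\{w=0,\ b_1\ge0\ge b_2,\ b_3=0\},\qquad G_t=\{\beta\in G:\ th^2\le H\Lambda\}.$$
A sample in $G$ plays arm 1 with probability at least $1/3$ when $x_1>0$. It does the same for arm 2 when $x_1<0$. If $t>t_0:=H\Lambda/\tau^2$, a sample in $G_t$ has $b_1>0>b_2$, so it almost surely does not play arm 3.

Let $\Pi_t$ be the posterior after $t\ge1$ observations. An *exit* occurs if its sample is outside $G_t$ for some $t<T$. Consider the auxiliary process that samples from $\Pi_t(\cdot\mid G_t)$ instead. It can be coupled with TS until the first exit, so
$$\mathbb P_{\rm null}(\text{exit})\le\sum_{t<T}\mathbb E_{\rm aux}\Pi_t(G_t^c).\tag{2}$$

Fix $t$. Let $\mathcal A$ be generated by the first context coordinates, actions and rewards of the auxiliary process up to time $t$. This process never uses the other context coordinates, so they are independent of $\mathcal A$.

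Let $n_k$ be the number of pulls of arm $k$. Summing over these pulls, put $V_k=\sum x_1^2$ and $U_k=\sum\epsilon x_1$. With probability at least $1-Cd^{-\eta}$,
$$
\begin{gathered}
\sum\epsilon^2\le n_k+C\sqrt{n_k\eta\Lambda}+C\eta\Lambda,\qquad V_k\le2t+C\eta\Lambda,\qquad U_k^2\le C\eta\Lambda V_k\qquad(k\le3),\\
\min(n_k,V_k)\ge ct-C\eta\Lambda\qquad(k=1,2).
\end{gathered}\tag{3}
$$
The first two are chi-square bounds, with a union bound over $n_k$ in the first. For the third, apply (1) with $B=d^{-4\eta}$, and note that all values $x_1(u)^2$ exceed $B$ except with probability $Td^{-2\eta}$. The last holds because each round has conditional probability at least $c$ of pulling arm $k$ with $|x_1|\ge1$. We work on the $\mathcal A$-measurable event (3).

### A.2 Averaging over the irrelevant coordinates

The residual sum of squares of arm $k$ at $(b,0)$ is
$$Q_k(b_k)=\sum\epsilon^2+\varphi_k(b_k-b_k^\circ),\qquad\varphi_k(a)=V_ka^2-2U_ka.$$
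By (3),
$$\tfrac12V_ka^2-C\eta\Lambda\le\varphi_k(a)\le2V_ka^2+C\eta\Lambda.\tag{4}$$
The point $\bar b_k$ lies between $b_k$ and $b_k^\circ$. Convexity gives $\varphi_k(\bar b_k-b_k^\circ)\le\max\{0,\varphi_k(b_k-b_k^\circ)\}$, and hence $Q_k(\bar b_k)\le Q_k(b_k)+C\eta\Lambda$.

Put $\theta_k=\|w_k\|^2/(\sigma^2+\|w_k\|^2)$. Gaussian integration yields
$$\mathbb E[\mathcal L(b,w)\mid\mathcal A]=\prod_k(1-\theta_k)^{n_k/2}\exp\Big\{-\frac{(1-\theta_k)Q_k(b_k)}{2\sigma^2}\Big\}.$$
Since $\sigma\ge1$ and $\log(1-\theta)\le-\theta-\theta^2/2$, this is at most
$$d^{C\eta}\,\mathcal L(\bar b,0)\prod_k\exp\Big\{\frac{\theta_k}2\big(Q_k(\bar b_k)-n_k\big)-\frac{n_k\theta_k^2}4\Big\}.$$
For $k=1,2$, (3) gives $V_k\le Cn_k+C\eta\Lambda$. For $k=3$ we have $\bar b_3=b_3^\circ$. In all cases,
$$Q_k(\bar b_k)-n_k\le C\big(n_kh^2+\sqrt{n_k\eta\Lambda}+\eta\Lambda\big).$$
Maximizing over $\theta_k\in[0,1]$ gives
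$$\mathbb E[\mathcal L(b,w)\mid\mathcal A]\le d^{C\eta}e^{Cth^4}\mathcal L(\bar b,0).\tag{5}$$

### A.3 The posterior stays in $G_t$

Let $\Pi$ be the current prior and $\mu$ its Laplace rate. The quantity $Z=\int_G\mathcal L\,d\Pi$ is $\mathcal A$-measurable and is a lower bound on the posterior normalizer.

For $J\subseteq\{1,2\}$, let $p_J=\pi(|J|)/\binom D{|J|}$. This is the prior probability that the support consists exactly of the coordinates $(b_k)_{k\in J}$. Let $I_J$ be the integral of $\mathcal L(\bar b,0)$ against the Laplace densities of these coordinates, over the region where each has the sign of $b_k^\circ$. The other coordinates are set to zero. We claim that
$$Z\ge d^{-C\eta}p_JI_J.\tag{6}$$
Both integrals factor over arms, and $b_k=\bar b_k$ when $|b_k|\le\tau$. The interval $\tau\le|b_k|\le\tau+1/T$ carries a fraction at least $c/T$ of the Laplace mass beyond $\tau$. On it, the likelihood is at least $d^{-C\eta}$ times its value at $b_k^\circ$, by (3) and (4). This proves (6).

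**Case 1: $\beta\notin G$ and $th^2\le H\Lambda$.** Put $J=\{k:\bar b_k\ne0\}$. The support of $\beta$ strictly contains the coordinates $(b_k)_{k\in J}$. Such supports have prior probability
$$\sum_{j>|J|}\pi(j)\binom j{|J|}\Big/\binom D{|J|}\le Cd^{-A_4}p_J.$$
Also $th^4\le H\tau^2\Lambda$. By (5) and (6), the conditional expected posterior mass of this case is at most $Cd^{C\eta+CH\tau^2-A_4}$.

**Case 2: $th^2>H\Lambda$.** By (3) and (4), $\mathcal L(\bar b,0)\le d^{C\eta}e^{-cth^2}\mathcal L(b^\circ,0)$. We also have $th^4\le\tau^2th^2$ and $\mu h\le CH^{-1/2}th^2$. For large $H$ and small $\tau$, the right side of (5) is therefore at most
$$d^{C-cH}e^{-4\mu h}\mathcal L(b^\circ,0).$$
The Laplace tails give $\Pi(h\le u)\le e^{-2\mu(\tau-u)}$ for $u\ge0$. Integrating, $\int e^{-4\mu h}d\Pi\le2e^{-2\mu\tau}$. On the other hand,
$$I_{\{1,2\}}\ge\tfrac14e^{-2\mu\tau}\mathcal L(b^\circ,0),\qquad p_{\{1,2\}}\ge d^{-C}.$$
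By (6), the conditional expected posterior mass of this case is at most $d^{C-cH}$.

Choose $H$, then $\tau$, then $\eta$, so that both cases contribute at most $Cd^{-\eta}$. By (2),
$$\mathbb P_{\rm null}(\text{exit})\le Cd^{-\eta/2}.$$

### A.4 Change of measure

Now let $\beta_3^*=\gamma e_2$ with $\gamma\le1/2$. Before an exit, arm 3 is played only in rounds up to $t_0+1$. The exit probability is therefore unchanged if its parameter is reset to zero after those rounds.

The likelihood ratio of this modified experiment with respect to the null has second moment at most
$$\big(\mathbb Ee^{\gamma^2x_2^2}\big)^{t_0+1}\le e^{2\gamma^2(t_0+1)}\le d^{\eta/4},$$
for a sufficiently small constant $\gamma$. By Cauchy–Schwarz, the exit probability is at most $Cd^{-\eta/8}\le1/2$.

The sample is independent of the current context. Every round after $t_0+1$ thus has expected regret at least $\frac12\mathbb E(\gamma x_2-\tau|x_1|)_+$, which is a positive constant. Taking $T\ge2t_0+2$ completes the proof. ∎

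## B Proof of Theorem 2

Constants depend only on $K$ and $\kappa$. Let $n_k(t)$ count the pulls of arm $k$ before round $t$, and put
$$\delta_k=\delta_k(t)=\sigma\sqrt{m/(\rho+n_k(t))}.$$
Call a round *regular* if its samples $g_1,\dots,g_K$ satisfy, for every $k$,
$$|y^\top(g_k-\beta_k^*)|\le\tfrac12\Delta_k(y)+3\sqrt\kappa\,\delta_k\|y\|\qquad\text{for all }y\in\mathbb R^d,\tag{R1}$$
$$\operatorname{dist}\big(g_k,\operatorname{span}\{g_j:j\ne k\}\big)\ge\frac{\delta_k}{4\sqrt{K\kappa}}.\tag{R2}$$
Define the seminorm
$$|v|_{k,\delta}=\max\{|v^\top y|:\ \|y\|\le1,\ \Delta_k(y)\le\delta\}.$$
It is nondecreasing in $\delta$. Let $P^\perp$ project onto the orthogonal complement of the true parameters. All gaps vanish on that complement, so
$$\|P^\perp v\|\le|v|_{k,\delta}\le\|v\|.\tag{7}$$

### B.1 Proof of part (i)

Condition on the history and on the samples of a regular round. By (R2), ties have probability zero. Arm $k$ is played on the convex cone
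$$\mathcal C_k=\{x:\ x^\top g_k\ge x^\top g_j\text{ for all }j\}.$$
Write $a$ for the chosen arm and $a^*$ for the optimal arm of smallest index.

**Lemma B.1.** *Let $x\sim N(0,\Sigma)$ be conditioned on $\mathcal C_k$.*

*(a) We have $\|\mathbb Exx^\top-\Sigma\|_*\le2K\kappa$, and $\mathbb Ee^{(v^\top x)^2/C}\le2$ for all unit $v$.*

*(b) If $p\in\mathcal C_k$ and $\|p\|\le1$, then $\mathbb P(|v^\top x|\ge|v^\top p|/2)\ge c$ for all $v$.*

*Proof.* Write $x=\Sigma^{1/2}z$. Membership in the cone depends only on the direction of $Pz$, for an orthogonal projection $P$ of rank $K-1$. Conditioning leaves the law of $\|Pz\|$ unchanged. It also leaves $(\mathbb I-P)z$ Gaussian and independent of $Pz$. This gives the exponential moment. Moreover, $\mathbb Ezz^\top-\mathbb I=\mathbb E[Pzz^\top P]-P$ has nuclear norm at most $2K$. This proves (a).

For (b), let $F=\{x\in\mathcal C_k:|v^\top x|<|v^\top p|/2\}$. We may assume that $F$ has conditional probability above $1/2$. By (a), the subset $F'$ on which $|p^\top\Sigma^{-1}x|\le C$ has conditional probability at least $1/4$. Translation by $p$ changes the Gaussian density on $F'$ by a bounded factor. Since $F'+p\subseteq\mathcal C_k\setminus F$, the claim follows. ∎

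**Lemma B.2.** *In a regular round, the following hold.*

*(a) For all $k$ and $v$, $\mathbb P(|v^\top x|\ge c|v|_{k,\delta_k}\mid a=k)\ge c$.*

*(b) For all $k$, $\mathbb P(a=k)\ge c\,\mathbb P(a^*=k)$.*

*(c) We have $\mathbb E\Delta_a(x)\le C\,\mathbb E\delta_a$. Under the conditions of Theorem 2(b), also $\mathbb E\Delta_a(x)\le C\,\mathbb E\delta_a^2/(p_*\Delta_*)$.*

*Proof.* By (R2), there are vectors $q_j$ of norm at most $4\sqrt{K\kappa}$ with $q_j^\top g_j=\delta_j$ and $q_j^\top g_i=0$ for $i\ne j$. Set
$$q=5\sqrt\kappa\Big(q_k-\sum_{j\ne k}q_j\Big),$$
so that $\|q\|\le C$. Suppose that $\|y\|\le1$ and $\Delta_k(y)\le\delta_k$, and put $f=\max_jy^\top\beta_j^*$. By (R1),
$$y^\top g_k\ge f-(\tfrac32+3\sqrt\kappa)\delta_k,\qquad y^\top g_j\le f+3\sqrt\kappa\,\delta_j.$$
Hence $(y+q)^\top g_k\ge f\ge(y+q)^\top g_j$ for $j\ne k$. We have shown that
$$\{y:\ \|y\|\le1,\ \Delta_k(y)\le\delta_k\}+q\ \subseteq\ \mathcal C_k.\tag{8}$$

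For (a), let $y$ attain $|v|_{k,\delta_k}$. Both $q$ and $y+q$ lie in $\mathcal C_k$. One of them has inner product with $v$ at least $|v|_{k,\delta_k}/2$ in absolute value. Rescale it into the unit ball and apply Lemma B.1(b).

For the remaining claims, write the unconditioned context as $x=\Sigma^{1/2}z$. Let $P$ now project onto the span of all $\Sigma^{1/2}\beta_j^*$ and $\Sigma^{1/2}g_j$, which has dimension at most $2K$. The vector $y=\Sigma^{1/2}Pz$ has the same inner products as $x$ with all true and sampled parameters. The radius $\|Pz\|$ is independent of the direction of $Pz$, and that direction determines $(a,a^*)$.

The set $F=\{x:a^*=k,\ \|Pz\|\le\kappa^{-1/2}\}$ has probability at least $c\,\mathbb P(a^*=k)$. By (8), $F+q\subseteq\mathcal C_k$. Since $\|\mathbb E[z\mid F]\|\le1$, Jensen's inequality gives
$$\mathbb P(F+q)=\mathbb E\big[\mathbf 1_Fe^{-q^\top\Sigma^{-1}x-q^\top\Sigma^{-1}q/2}\big]\ge c\,\mathbb P(F).$$
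This proves (b).

Finally, $y^\top g_a\ge y^\top g_{a^*}$ and (R1) give $\Delta_a\le\frac12\Delta_a+3\sqrt\kappa(\delta_a+\delta_{a^*})\|y\|$. Thus
$$\Delta_a(x)\le6\kappa(\delta_a+\delta_{a^*})\|Pz\|.\tag{9}$$
Taking expectations and using (b) proves the first bound in (c).

On $\{a=k,a^*=j\}$ with $j\ne k$, (9) confines the direction of $Pz$ to a band of probability at most $C(\delta_j+\delta_k)/\Delta_*$. Hence $\mathbb E\Delta_a\le C\sum_k\delta_k^2/\Delta_*$. By (b), $\sum_k\delta_k^2\le C\,\mathbb E\delta_a^2/p_*$, which proves the second bound. ∎

### B.2 Proof of part (ii)

Fix $k$, $t\le T$ and $n<T$. Let $\Omega$ be the event that all rounds before $t$ are regular and $n_k(t)=n$. Let $X$ and $Y$ hold the contexts and rewards of arm $k$ before round $t$. Put
$$N=\rho+n,\qquad\delta=\sigma\sqrt{m/N},\qquad A=\rho\mathbb I+X^\top X,\qquad\bar A=\rho\mathbb I+n\Sigma.$$
The eigenvalues of $\bar A$ lie in $[N/\kappa,\kappa N]$.

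For a support $S$ of size $m$, let $J$ be its union with the supports of all true parameters. For large $C_0$ we have $|J|\le2m$. Given $\eta\in(0,1)$, call $S$ *good* if the following hold.

- **(G1)** $A_J\preceq3K\kappa N\,\mathbb I$, and at most $8K\kappa^2$ eigenvalues of $A_S$ are below $N/(2\kappa)$.
- **(G2)** $|\log\det A_S-\log\det\bar A_S|\le\eta m$.
- **(G3)** $\|v\|_A^2\ge c_0N|v|_{k,\delta}^2$ for all $v\in\mathbb R^J$.

**Lemma B.3.** *There is $c_0\in(0,1/2]$, depending only on $K$ and $\kappa$, with the following property. For each $\eta$ there is $c_\eta>0$ such that, for all sufficiently large $\alpha$ and $C_0$, every fixed $S$ satisfies*
$$\mathbb P(\Omega,\ S\text{ is not good})\le e^{-c_\eta N}.$$

*Proof.* Suppose that in regular rounds $e^{\psi_u}$ has mean at most one, given the history, the samples and $a_u=k$. The product of these factors over the pulls of arm $k$, stopped before the first irregular round, is a supermartingale. Chernoff bounds therefore apply on $\Omega$ as they do for $n$ independent terms.

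Put $\varepsilon=\eta/(4\kappa)$. Apply Bernstein's inequality and Lemma B.1(a) on a $1/4$-net of the unit sphere of $\mathbb R^J$. Except with probability $2\cdot81^me^{-c\varepsilon^2N}$,
$$A_J=\bar A_J+E+E',\qquad\|E\|\le\varepsilon N,\qquad\|E'\|_*\le2K\kappa n.$$
Here $E'$ sums the differences between the conditional second moments and $\Sigma$. This gives the first half of (G1).

The matrix $\bar A_S^{-1/2}A_S\bar A_S^{-1/2}$ differs from the identity by one term of operator norm at most $\eta/4$ and another of nuclear norm at most $2K\kappa^2$. By Weyl's inequality, at most $8K\kappa^2$ of its eigenvalues are below $1/2$. This gives the second half of (G1).

All its eigenvalues are at least $\rho/(\kappa N)\ge1/(2\kappa T)$. Since $|\log u|\le2|u-1|$ for $u\ge1/2$, its log-determinant has absolute value at most
$$\eta m/2+4K\kappa^2+8K\kappa^2\log(2\kappa T).$$
This proves (G2) for large $C_0$.

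If $n\le\rho$, then (G3) follows from $A\succeq(N/2)\mathbb I$. Otherwise $n\ge N/2$. Every earlier pull had $\delta_k\ge\delta$. For fixed $v$, Lemma B.2(a) and a Chernoff bound therefore give
$$\|Xv\|\ge c\sqrt N\,|v|_{k,\delta},$$
except with probability $e^{-cN}$. Apply this on a $\sqrt{\rho/N}$-net of the unit sphere of $\mathbb R^J$. The net has at most $(9N/\rho)^m\le e^{9N/\alpha}$ points. For a unit $v$ with nearest net point $v'$, (7) and (G1) give
$$\sqrt N\,|v|_{k,\delta}\le C\|Xv'\|+\sqrt\rho\le C\|Xv\|+C\sqrt\rho\le C\|v\|_A.$$
This is (G3), with a constant independent of $\eta$, $\alpha$ and $\sigma$. Since $N\ge\alpha m$, a large $\alpha$ absorbs the sizes of both nets. ∎

### B.3 Proof of part (iii)

Set $\eta=c_0/100$. We choose $\alpha$ next, and then $\sigma_0$ and $C_0$.

**Proposition B.4.** *The probability that $\Omega$ holds and $g_k$ violates (R1) or (R2) in round $t$ is at most $Ce^{-cm}$.*

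*Proof.* Let $\hat\beta_S$ minimize
$$Q(\beta)=\|Y-X\beta\|^2-\|Y-X\beta_k^*\|^2+\rho\|\beta\|^2$$
over $\mathbb R^S$. Given its support, the sample is
$$g_k=\hat\beta_S+\sigma A_S^{-1/2}\zeta,\qquad\zeta\sim N(0,\mathbb I_m).$$
Let $\bar\pi(S)\propto(\det\bar A_S)^{-1/2}$, which is a deterministic distribution on supports. By Gaussian integration, the posterior probability of $S$ is $\bar\pi(S)W_S/Z$, where
$$W_S=\Big(\frac{\det\bar A_S}{\det A_S}\Big)^{1/2}e^{-Q(\hat\beta_S)/(2\sigma^2)},\qquad Z=\sum_S\bar\pi(S)W_S.$$

**The normalizer.** Any support can be made to contain $\operatorname{supp}\beta_k^*$ by at most $s$ exchanges. One exchange changes $\det\bar A_S$ by a factor at most $\kappa^2$, because scalar Schur complements lie in $[N/\kappa,\kappa N]$. Each resulting support has at most $(2d)^s$ preimages. The supports containing $\operatorname{supp}\beta_k^*$ therefore have $\bar\pi$-mass at least $(2\kappa d)^{-s}$.

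For each of them, $Q(\hat\beta_S)\le Q(\beta_k^*)\le\rho$. By Lemma B.3 and Markov's inequality, good supports carry at least half of this mass, except with probability $2e^{-c_\eta N}$. In that case, for large $\sigma_0$ and $C_0$,
$$Z\ge\tfrac12(2\kappa d)^{-s}e^{-\eta m/2-\rho/(2\sigma^2)}\ge e^{-\eta m}.\tag{10}$$

**Supports that are not good.** Let $\ell(\beta)$ be the working log-likelihood ratio of $\beta$ against $\beta_k^*$ on the data of arm $k$. For $\sigma^2\ge2$, sub-Gaussianity gives $\mathbb Ee^{2\ell(\beta)}\le1$. With $\Pi_S$ the Gaussian prior on $\mathbb R^S$,
$$W_S=\det(\bar A_S/\rho)^{1/2}\int e^{\ell}\,d\Pi_S,\qquad\det(\bar A_S/\rho)\le e^{\kappa N/\alpha}.$$
Thus $\mathbb EW_S^2\le e^{\kappa N/\alpha}$. By Cauchy–Schwarz, for large $\alpha$,
$$\mathbb E[W_S;\ \Omega,\ S\text{ not good}]\le e^{\kappa N/(2\alpha)-c_\eta N/2}\le e^{-2\eta m}.\tag{11}$$

**Good supports with a large error.** Put
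$$v_S=\hat\beta_S-\beta_k^*,\qquad\xi=\big(X^\top(Y-X\beta_k^*)\big)_J,\qquad\Xi=\xi^\top A_J^{-1}\xi.$$
Expanding $Q$ and applying Young's inequality,
$$Q(\hat\beta_S)\ge\|v_S\|_A^2-2\xi^\top v_S+2\rho\,v_S^\top\beta_k^*\ge\tfrac12\|v_S\|_A^2-4\Xi-4\rho.$$
We bound $\Xi$ using (1) on $\mathbb R^J$ with $B=\rho\mathbb I+nP^\perp$. Write $B'=B+(X^\top X)_J$. For good $S$, (7) and (G3) give $B'\preceq CA_J$. At most $K$ eigenvalues of $B$ equal $\rho$, and the rest equal $N$. Hence (G1) gives
$$\det B'/\det B\le C^{2m}(2T)^K\le e^{Cm}.$$
It follows that $\mathbb E[e^{\Xi/C};\Omega,S\text{ good}]\le e^{Cm}$. For large $\sigma_0$, Jensen's inequality then gives $\mathbb E[e^{2\Xi/\sigma^2};\Omega,S\text{ good}]\le e^{Cm/\sigma^2}$. Together with (G2),
$$\mathbb E\big[W_S;\ \Omega,\ S\text{ good},\ \|v_S\|_A^2>16\eta\sigma^2m\big]\le e^{\eta m/2-4\eta m+(2\alpha+C)m/\sigma^2}\le e^{-2\eta m}.\tag{12}$$

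Average (11) and (12) over $\bar\pi$ and use (10). On $\Omega$, except with probability $Ce^{-cm}$, the sampled support is good and $\|v_S\|_A\le4\sigma\sqrt{\eta m}$. Condition on such a history and support.

**Verification of (R1).** Split $\sigma A_S^{-1/2}\zeta=u'+u''$, where $u'$ is the component in the eigenspaces of $A_S$ with eigenvalue below $N/(2\kappa)$. These have total dimension at most $8K\kappa^2$. Chi-square bounds give, except with probability $Ce^{-cm}$,
$$\|u'\|_A\le\sigma\sqrt{\eta m},\qquad\|u''\|\le\sigma\sqrt{2\kappa/N}\,\sqrt{2m}=2\sqrt\kappa\,\delta.$$
By (G3),
$$|v_S+u'|_{k,\delta}\le5\sqrt{\eta/c_0}\;\delta=\delta/2.$$
For $y\ne0$, the point $y/(\|y\|+\Delta_k(y)/\delta)$ is admissible in the definition of the seminorm. Thus
$$|y^\top(v_S+u')|\le\tfrac12\Delta_k(y)+\tfrac12\delta\|y\|.$$
Adding the contribution of $u''$ proves (R1).

**Verification of (R2).** Condition also on the other arms' samples, which are independent of $\zeta$. The vectors of $\mathbb R^S$ orthogonal to all of them form a subspace of dimension at least $m-K$. The distance in (R2) is at least the norm of the projection of $g_k$ onto this subspace.

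By (G1), that projection is Gaussian with covariance at least $\sigma^2/(3K\kappa N)$ times the identity. Shifting a centered Gaussian cannot increase the probability of a centered ball. So (R2) fails with probability at most $\mathbb P(\chi^2_{m-K}\le3m/16)\le e^{-cm}$. ∎

### B.4 Main regret bound

Sum Proposition B.4 over $k$, $n$ and $t$. Some round up to $T$ is irregular with probability at most $CT^2e^{-cm}$, which is at most $1/T$ for large $C_0$. Regularity is decided before the context is drawn, and $\mathbb E\max_k\Delta_k(x)\le C$. Irregular rounds therefore contribute at most $C$ to the expected regret.

On every trajectory,
$$\sum_{t\le T}\delta_{a_t}(t)\le2\sigma\sqrt{KmT},\qquad\sum_{t\le T}\delta_{a_t}(t)^2\le K\sigma^2m(1+\log T).$$
Summing Lemma B.2(c) over the regular rounds proves both parts of the theorem. ∎

Sparsity was used only for $|J|\le2m$ and for the factor $(2\kappa d)^{-s}$ in (10). When $m=d$, the first is automatic and the second can be replaced by one. This justifies the dense case stated in Section 3.2.

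## C Proof of Theorem 3

Put $L=s\log d$. For $\tau\in(0,1/2]$, let $n=\lfloor L/(16\tau^2)\rfloor$. Draw distinct indices $j_1,\dots,j_s$ uniformly from $\{2,\dots,d\}$.

For $0\le i\le s$, let $\mathbb P_i$ be the law of the experiment with
$$\beta_1^*=\tau e_1,\qquad\beta_2^*=-\tau e_1,\qquad\beta_3^*=\frac\tau{\sqrt s}\sum_{l\le i}e_{j_l},$$
averaged over the indices. The noise is Gaussian. Its variance is $1/2$ on arms 1 and 2, and $1/2+\tau^2(1-i/s)$ on arm 3.

**Lemma C.1.** *Stop at round $T$ or at the $n$th pull of arm 3, whichever comes first. On the stopped history, $\operatorname{TV}(\mathbb P_0,\mathbb P_s)\le3d^{-1/10}$.*

*Proof.* We compare $\mathbb P_{i-1}$ and $\mathbb P_i$ conditionally on $j_1,\dots,j_{i-1}$. Expectations are under $\mathbb P_{i-1}$.

On a pull of arm 3, let $y$ be the reward minus the contribution of those $i-1$ coordinates. Setting $j_i=j$ multiplies the likelihood by $\phi(x_j,y)$. Here $\phi$ is the ratio of a bivariate normal density to the product of its marginals, with squared correlation $\varrho^2\le2\tau^2/s\le1/2$. For a standard normal $x_j$ independent of $y$,
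$$\mathbb E[\phi\mid y]=1,\qquad\mathbb E\phi^2=(1-\varrho^2)^{-1}.$$

Let $U_t$ be the set of coordinates selected in round $t$, taken to be empty after stopping. Let $L_j(t)$ be the likelihood ratio through round $t$, multiplied by $\mathbf 1\{j\notin U_1\cup\dots\cup U_t\}$. Unselected coordinates remain independent standard normals given the action and $y$. Therefore
$$\mathbb EL_j(t)^2\le(1-\varrho^2)^{-n}\le d^{1/4},\qquad\mathbb EL_j(t)L_{j'}(t)\le1\quad(j\ne j'),$$
and
$$1-\mathbb EL_j(T)=\sum_{t\le T}\mathbb E[L_j(t-1);\ j\in U_t].$$
Let $\bar L$ average $L_j(T)$ over the available indices, of which there are at least $d/2$. By Cauchy–Schwarz,
$$1-\mathbb E\bar L\le T\big(2Md^{-3/4}\big)^{1/2}\le2d^{-3/10}.$$
Hence $\mathbb E(\bar L-1)^2\le4d^{-3/10}+2d^{-3/4}$. The mixture likelihood ratio is at least $\bar L$, so
$$\operatorname{TV}(\mathbb P_{i-1},\mathbb P_i)\le\mathbb E(1-\bar L)_+\le3d^{-3/20}.$$
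Summing over $i\le s\le d^{1/20}$ proves the lemma. ∎

Let $n_3$ be the total number of pulls of arm 3. Under $\mathbb P_0$, each pull costs $\tau|x_1|$. The density of $|x_1|$ is at most one, so a round with pull probability $p$ costs at least $\tau p^2/2$. This instance is 1-sparse, and Cauchy–Schwarz gives
$$\mathbb E_0n_3\le\sqrt{2T\mathcal R_1/\tau}.$$
Choose
$$\tau=c_1\min\big\{1,\ (L^2/(T\mathcal R_1))^{1/3}\big\},$$
with $c_1$ small enough that $\mathbb E_0n_3\le n/4$. The hypotheses force $d$ to be large. Markov's inequality and Lemma C.1 then give $\mathbb P_s(n_3<n)\ge1/2$.

Under $\mathbb P_s$, a round satisfies $x^\top\beta_3^*\ge2\tau$ and $|x_1|\le1$ with a universal probability $c_2>0$. In such a round, any arm other than 3 has gap at least $\tau$. With probability at least $3/4$, there are at least $c_2T/2$ such rounds.

If $n\le c_2T/4$, it follows that $\mathcal R_s\ge c_2\tau T/16$, which is the claimed bound.

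If $n>c_2T/4$, then $\tau^2<L/(4c_2T)$. Since $T\ge CL$ with $C$ large, the minimum defining $\tau$ is attained by its second term. This implies $\mathcal R_1\ge c\sqrt{TL}$, and so
$$\mathcal R_s\ge\mathcal R_1\ge c\,(TL)^{2/3}\mathcal R_1^{-1/3}.\qquad∎$$
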